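# Moment thresholds for generalised empirical likelihood-based kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting a kernel density estimator by generalised empirical likelihood probabilities is known to lower its mean integrated squared error (MISE) by a term of order $1/n$. The result rests on a formal expansion under six finite moments. This paper determines how many moments the actual bias, integrated variance and MISE require. The density and kernel are bounded, the effective local sample size grows polynomially, and the moment function is identified and smooth in the parameters, with square integrable envelopes. For empirical likelihood, exponential tilting and continuous updating, two moments suffice for the integrated variance and three for the pointwise bias. For the MISE in dimension $d$, with a smooth density, a second-order kernel and a bandwidth of optimal order, $2+d/(d+4)$ moments suffice. Neither of the last two exponents can be lowered. Below the MISE threshold, imposing a correct moment condition can increase the MISE at every large sample size.

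**Keywords:** weighted kernel density estimation, moment conditions, higher-order expansions, heavy tails.
**JEL Classification:** C14
**AMS subject classification:** 62G07, 62G20

## 1 Introduction

Kernel estimates are routinely used to describe distributions of income, wealth and asset returns, many of which have only a few finite moments. Let $X_1,\dots,X_n$ be independent draws from a density $f$ on $\mathbb R^d$. The kernel density estimator (KDE) of Rosenblatt (1956) and Parzen (1962) is

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad K_H(z)=\det(H)^{-1/2}K(H^{-1/2}z),\tag{1}$$

where $K$ is a kernel and $H=H_n$ is a non-random positive definite bandwidth matrix.

Something is often known about $f$ in advance; a census may supply mean income, for example. Suppose this knowledge takes the form

$$\mathrm E\,g(X_1,\beta_0)=0,\tag{2}$$

with $g$ a known $q$-vector of functions and $\beta_0\in\mathscr B\subset\mathbb R^p$, $p\le q$. Chen (1997) uses such information by replacing the weights $n^{-1}$ in (1) with empirical likelihood (EL) probabilities; see also Zhang (1998) and Hall and Presnell (1999).

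Oryshchenko and Smith (2013), OS, allow $\beta_0$ to be estimated and the weights to come from generalised empirical likelihood (GEL). This class also includes exponential tilting (ET) and continuous updating (CUE). For the reweighted estimator $\tilde f_\rho$, their Theorem 1 gives

$$\mathrm E\tilde f_\rho(x)\approx\mathrm E\hat f(x)+n^{-1}B(x)f(x),\tag{3a}$$
$$\operatorname{Var}\tilde f_\rho(x)\approx\operatorname{Var}\hat f(x)-n^{-1}g(x,\beta_0)^\top Pg(x,\beta_0)f^2(x),\tag{3b}$$
$$\operatorname{MISE}\tilde f_\rho\approx\operatorname{MISE}\hat f-n^{-1}C_{ivar},\tag{3c}$$

where $B$, $P$ and $C_{ivar}\ge0$ are defined below. They assume six moments of $g$, and take expectations term by term in an expansion whose remainder is bounded in probability. Oryshchenko and Smith (2019) extend the formulae to residual densities, with remainders $o(n^{-1})$, and appeal to Edgeworth expansions for their validity (Remark 2.1). Neither paper says what happens with heavy tails.

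This paper proves expansions for the actual moments of $\tilde f_\rho$, with $\beta_0$ known or estimated. Under the regularity conditions of sections 2 and 3, the following hold for EL, ET and CUE.

- The reduction in integrated variance needs only **two** moments of $g$, the number needed to define $P$.
- Under the usual second-order conditions, with a bandwidth of optimal order, (3b) and (3c) hold with $\alpha_*=\mathbf{2+d/(d+4)}$ moments. For $d=1$ this is $11/5$.
- Expansion (3a) holds with **three** moments.
- The exponent $\alpha_*$ for (3c) and the exponent 3 for (3a) are sharp. In particular, an inverse gamma density with shape between 2 and $11/5$ is eventually estimated less accurately when its true mean is imposed.

For other GEL carriers satisfying the conditions of section 3, four moments suffice throughout.

The loss comes from rare observations of size $\sqrt n$. Hall and Wang (2004) found that extreme observations similarly determine the leading term in the central limit theorem for Student's statistic. Muhsal and Neumeyer (2010) also found that EL weights need not improve a KDE, but in their setting the effect arises with estimated regression residuals.

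Sections 2 and 3 give the assumptions, section 4 the results, and section 5 concludes. Proofs are in the Supplement.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or array, $\|\cdot\|_s$ is the $L^s(\mathbb R^d)$ norm, and $*$ denotes convolution. $\mathscr D_\beta$ and $\mathscr H_\beta$ are first and second derivatives in $\beta$, IVar is the integrated variance, and $\mathrm E[Z;\mathscr A]=\mathrm E[Z1_{\mathscr A}]$.

## 2 Rosenblatt–Parzen kernel density estimator

Write $f_H=K_H*f=\mathrm E\hat f$. The stochastic error and the smoothing bias of $\hat f$ are measured by

$$\nu_n=\big(n\det(H)^{1/2}\big)^{-1/2},\qquad \omega_n=\|f_H-f\|_\infty .$$

**Assumption 1** (a) $K$ is bounded and integrable, and $\int K=1$; (b) $H\to0$ and $\nu_n=O(n^{-\kappa})$ for some $\kappa\in(0,1/2)$; (c) $f$ is bounded.

Part (b) is slightly stronger than the usual requirement $\nu_n\to0$. The next assumption is used only where it is mentioned.

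**Assumption 2** $\int|z|^2|K(z)|dz<\infty$, $\int zK(z)dz=0$, and $\int zz^\top K(z)dz=\mu_2(K)I_d$ with $\mu_2(K)>0$. The density $f$ has bounded continuous second derivatives.

Under Assumption 2, Taylor's theorem gives $\omega_n=O(\operatorname{tr}H)$. If also $H=h^2I_d$, then

$$h^{-2}(f_H-f)\to\tfrac12\mu_2(K)\nabla^2f\quad\text{pointwise and boundedly},\tag{4}$$

where $\nabla^2$ is the Laplacian. The optimal order of the bandwidth is $h\asymp n^{-1/(d+4)}$, at which $\nu_n\asymp h^2$.

## 3 Generalised empirical likelihood

Let $g_i(\beta)=g(X_i,\beta)$ and $G_i(\beta)=\mathscr D_\beta g_i(\beta)$. The argument $\beta_0$ is omitted, so that $g(x)=g(x,\beta_0)$, $g_i=g_i(\beta_0)$ and $G_i=G_i(\beta_0)$.

**Assumption 3** (a) $\mathscr B$ is compact, and $\beta_0$ is interior to $\mathscr B$ and is the only solution of (2). (b) At each $\beta\in\mathscr B$, $g_1(\cdot)$ is continuous with probability one. Each $g(x,\cdot)$ is twice continuously differentiable on a ball $\mathscr N$ around $\beta_0$. (c) $\mathrm E\,b(X_1)^2<\infty$, where

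$$b(x)=1+\sup_{\mathscr B}|g(x,\beta)|+\sup_{\mathscr N}|\mathscr D_\beta g(x,\beta)|+\sup_{\mathscr N}|\mathscr H_\beta g(x,\beta)|.$$

(d) $\Omega=\mathrm Eg_1g_1^\top$ is nonsingular and $G=\mathrm EG_1$ has rank $p$.

These are the conditions on $g$ in Assumption 3 of OS, without the sixth moment and the Lipschitz condition on the Hessian. No smoothness in $x$ is required. Put

$$\Sigma=(G^\top\Omega^{-1}G)^{-1},\qquad Q=\Sigma G^\top\Omega^{-1},\qquad P=\Omega^{-1}-\Omega^{-1}GQ.$$

Known $\beta_0$ is the case $p=0$. Then $P=\Omega^{-1}$, $b=1+|g|$, and all terms involving derivatives in $\beta$ are absent.

**Assumption 4** (a) The carrier $\rho$ is concave and differentiable on an open interval $\mathscr V\ni0$, and $|\rho'|\to\infty$ at any finite endpoint of $\mathscr V$. (b) $\rho$ is three times continuously differentiable near zero, with $\rho'(0)=\rho''(0)=-1$. (c) Either (i) $\rho(v)\le C\log(2+|v|)$ on $\mathscr V$ for some $C$, or (ii) $\mathrm E|g_1|^4<\infty$.

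The EL, ET and CUE carriers are $\log(1-v)$, $-e^v$ and $-v-v^2/2$. All three satisfy Assumption 4 with (c)(i).

Following Newey and Smith (2004), NS, let $\Lambda_n(\beta)=\{\lambda:\lambda^\top g_i(\beta)\in\mathscr V\text{ for all }i\}$ and

$$F_\beta(\lambda)=\sum_{i=1}^n\big[\rho(\lambda^\top g_i(\beta))-\rho(0)\big],\qquad D(\beta)=\sup_{\lambda\in\Lambda_n(\beta)}F_\beta(\lambda).$$

A GEL solution is a minimiser $\hat\beta$ of $D$ over $\mathscr B$, together with a maximiser $\hat\lambda$ of $F_{\hat\beta}$. Its implied probabilities are

$$\hat\pi_i=\rho'(\hat\lambda^\top g_i(\hat\beta))\Big/\sum_{j=1}^n\rho'(\hat\lambda^\top g_j(\hat\beta)).\tag{5}$$

### 3.1 Samples without a usable solution

Expectations make sense only if the weights are defined for every sample. If there are several solutions, any measurable choice may be made. Set all $\hat\pi_i=n^{-1}$ if there is no solution, if the denominator in (5) is zero, or if $\sum_i|\hat\pi_i|>2$. The last two cases cannot arise for EL or ET.

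## 4 GEL-based KDE

The GEL-based estimator (GELKDE) is

$$\tilde f_\rho(x)=\sum_{i=1}^n\hat\pi_iK_H(x-X_i).$$

### 4.1 Bias and variance

The tails of $g$ enter through

$$\varepsilon_n=\mathrm E\big[|g_1|^2\min(1,|g_1|/\sqrt n)\big],$$

a quantity familiar from Berry–Esseen bounds without third moments (Feller, 1968). By dominated convergence,

$$\varepsilon_n=o(n^{1-\alpha/2})\ \text{ if }\mathrm E|g_1|^\alpha<\infty,\ 2\le\alpha<3;\qquad \varepsilon_n=O(n^{-1/2})\ \text{ if }\mathrm E|g_1|^3<\infty.\tag{6}$$

Let $m_H=K_H*(gf)$, $C_H=\int m_H^\top Pm_H$ and $C_{ivar}=\int g^\top Pg\,f^2$. Let $k_\rho=1+\rho'''(0)/2$. Let $\Gamma_\Sigma$ be the $q$-vector with entries $\operatorname{tr}(\Sigma\,\mathrm E\mathscr H_\beta g^j(X_1,\beta_0))$, where $g^j$ is the $j$-th component of $g$. Define

$$\psi=k_\rho\mathrm E[g_1g_1^\top Pg_1]+\mathrm E[G_1Qg_1]-\tfrac12\Gamma_\Sigma,\qquad B=k_\rho(q-p-g^\top Pg)+\psi^\top Pg .$$

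This $B$ is the function $k_\rho B_1+B_2$ of OS.

Call $x$ *regular* if $b$ is bounded near $x$ and $\sup_{|z|\ge r}|K_H(z)|=O(1)$ for every $r>0$. The second condition holds if $K$ has compact support. It also holds if $H=h^2I_d$ and $|z|^dK(z)$ is bounded.

**Theorem 1** *Let Assumptions 1, 3 and 4 hold. There are non-random vectors $\bar\lambda_n=O(n^{-1/2}\varepsilon_n)$ for which the following hold.*

*(a)*
$$\operatorname{IVar}\tilde f_\rho=\operatorname{IVar}\hat f-n^{-1}C_H+O\big(n^{-1}(\varepsilon_n+\nu_n)\big).\tag{7}$$

*(b)*
$$\operatorname{MISE}\tilde f_\rho=\operatorname{MISE}\hat f-n^{-1}C_H+2\bar\lambda_n^\top\!\int m_H(f_H-f)+O\big(n^{-1}(\varepsilon_n+\nu_n+\omega_n)\big).\tag{8}$$

*(c) At a regular point $x$,*
$$\mathrm E\tilde f_\rho(x)=\mathrm E\hat f(x)+\bar\lambda_n^\top m_H(x)+O(n^{-1}+n^{-1/2}\varepsilon_n\nu_n),\tag{9}$$
$$\operatorname{Var}\tilde f_\rho(x)=\operatorname{Var}\hat f(x)-n^{-1}m_H(x)^\top Pm_H(x)+O(n^{-1/2}\varepsilon_n\nu_n).\tag{10}$$

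*(d) If $\mathrm E|g_1|^3<\infty$, then $n\bar\lambda_n\to P\psi$ and, at a regular point $x$,*
$$\mathrm E\tilde f_\rho(x)=\mathrm E\hat f(x)+n^{-1}\big(K_H*(Bf)\big)(x)+o(n^{-1}).\tag{11}$$

The vector $\bar\lambda_n$ is $\mathrm E[\hat\lambda;\mathscr E]$, where the event $\mathscr E$ is defined in the Supplement and has probability tending to one.

**Corollary 1** *Let Assumptions 1, 3 and 4 hold. In pointwise statements, let $x$ be a regular point at which $f$ and $g$ are continuous.*

*(a) $\operatorname{IVar}\tilde f_\rho=\operatorname{IVar}\hat f-n^{-1}C_{ivar}+o(n^{-1})$.*

*(b) Let Assumption 2 hold, $H=h^2I_d$ and $h\asymp n^{-1/(d+4)}$. If $\mathrm E|g_1|^{\alpha_*}<\infty$ with $\alpha_*=2+d/(d+4)$, then (3b) and (3c) hold with remainder $o(n^{-1})$.*

*(c) If $\mathrm E|g_1|^3<\infty$, then (3a) and (3b) hold with remainder $o(n^{-1})$. If in addition Assumption 2 holds, so does (3c). Its remainder is then $O(n^{-1}(\nu_n+\operatorname{tr}H))$ whenever $gf$ has square integrable weak first derivatives.*

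*Proof.* Since $f$ is bounded, $gf\in L^2$, so $m_H\to gf$ in $L^2$ and $C_H\to C_{ivar}$.

If $|\varphi|\le Cb^2$ and $\varphi f$ is continuous at the regular point $x$, then $K_H*(\varphi f)(x)\to\varphi(x)f(x)$. Indeed, outside any neighbourhood of zero $K_H$ is bounded and tends to zero in $L^1$, while $\varphi f$ is integrable.

Now apply (6). For (b), note that $n^{-1/2}\varepsilon_nh^2=o(n^{-(\alpha_*-1)/2-2/(d+4)})=o(n^{-1})$. For the last claim, the Fourier transform of $K$ satisfies $\big|1-|\hat K(s)|^2\big|\le C|s|^2$, so Parseval's identity gives $C_H=C_{ivar}+O(\operatorname{tr}H)$. ∎

At the optimal bandwidth, the last claim recovers from three moments the MISE remainder $O(n^{-1}\operatorname{tr}H)$ stated by OS. For the bias only $o(n^{-1})$ is claimed, as in Oryshchenko and Smith (2019).

### 4.2 Power tails

The term containing $\bar\lambda_n$ in (8) is an interaction between the bias of the multiplier and the smoothing bias. It can be evaluated when the tails follow a power law. Let $Z$ be standard normal. For $t\neq0$, let $v_t$ be the unique solution in $\mathscr V$ of

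$$v-t^2\rho'(v)=-tZ.\tag{12}$$

Then $-\rho'(v_t)$ is the limiting relative weight of an observation with $g_i=t\sqrt n$.

**Theorem 2** *Let Assumptions 1, 3 and 4 hold, with 4(c)(i). Let $\beta_0$ be known, $q=1$ and $\Omega=1$. Suppose that, for some $\alpha\in(2,3)$ and $c_+>c_-\ge0$, $s^\alpha\Pr(\pm g_1>s)\to c_\pm$ as $s\to\infty$.*

*(a) $n^{(\alpha-1)/2}\bar\lambda_n\to A_\rho$, where the following limit exists and is finite:*
$$A_\rho=\alpha(c_+-c_-)\lim_{s\downarrow0}\int_s^\infty\big(1+\mathrm E\rho'(v_t)\big)t^{-\alpha}dt .$$

*(b) $A_\rho>0$ if $\mathscr V\supseteq(-\infty,1)$ and $-\rho'(v)\le1/(1-v)$ for $v<1$. This includes EL, ET and CUE.*

*(c) At a regular point where $f$ and $g$ are continuous,*
$$\mathrm E\tilde f_\rho(x)=\mathrm E\hat f(x)+n^{-(\alpha-1)/2}\big(A_\rho g(x)f(x)+o(1)\big).\tag{13}$$
*If Assumption 2 holds and $H=h^2I_d$, then, with $J=\int gf\,\nabla^2f$,*
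$$\operatorname{MISE}\tilde f_\rho=\operatorname{MISE}\hat f-\frac{C_{ivar}+o(1)}n+\frac{h^2\big(\mu_2(K)A_\rho J+o(1)\big)}{n^{(\alpha-1)/2}}.\tag{14}$$

Here all moments of order below $\alpha$ are finite, so (13) shows that no exponent below three suffices for (3a). This applies even to EL, for which (3a) predicts no bias of order $n^{-1}$ when $\beta_0$ is known.

**Example 1** Let the first coordinate of $X_1$ have the inverse gamma density

$$f_1(x)=x^{-\alpha-1}e^{-1/x}/\Gamma(\alpha),\qquad x>0,\quad 2<\alpha<3.$$

Let any other coordinates be independent standard normal variables. The mean $1/(\alpha-1)$ of the first coordinate is known, and $g$ is that coordinate, centred and standardised. (Rescaling $g$ does not alter the weights.) Section S3 shows that Theorem 2 applies and that $J>0$.

Use EL, ET or CUE, a bounded kernel satisfying Assumption 2, and $h=cn^{-1/(d+4)}$. By (14),

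$$n\big(\operatorname{MISE}\tilde f_\rho-\operatorname{MISE}\hat f\big)\to\begin{cases}-C_{ivar},&\alpha>\alpha_*,\\-C_{ivar}+c^2\mu_2(K)A_\rho J,&\alpha=\alpha_*,\\+\infty,&\alpha<\alpha_*.\end{cases}$$

Hence $\alpha_*$ cannot be lowered for (3c) in any dimension. Below $\alpha_*$, the loss from imposing the true mean is of larger order than the gain predicted by (3c), although it remains of smaller order than the MISE itself. □

### 4.3 Higher-order kernels

Theorem 1 does not restrict the order of the kernel. Suppose that $H=h^2I_d$, $\omega_n=O(h^k)$ and $h\asymp n^{-1/(d+2k)}$, as for a kernel of order $k$ and a sufficiently smooth density. Under the assumptions of Theorem 1, (6) and (8) then give (3c) with remainder $o(n^{-1})$, provided $g_1$ has $2+d/(d+2k)$ moments.

## 5 Conclusions

Under the conditions above, the reduction in integrated variance from EL, ET or CUE weights requires only two moments. The bias of the weights is more sensitive to the tails, and its interaction with the smoothing bias decides whether the MISE falls. With a second-order kernel and an optimal bandwidth, the dividing line is $2+d/(d+4)$ moments.

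Two of the sufficient conditions are not shown to be sharp: $\alpha_*$ moments for the pointwise variance, and four moments for carriers that grow faster than the logarithm. Densities of estimated residuals and dependent data are not treated.

## References

Chen, S. X. (1997): "Empirical likelihood-based kernel density estimation," *Australian Journal of Statistics*, 39, 47–56.

Feller, W. (1968): "On the Berry–Esseen theorem," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 261–268.

Giné, E., F. Götze, and D. M. Mason (1997): "When is the Student $t$-statistic asymptotically standard normal?" *Annals of Probability*, 25, 1514–1531.

Hall, P. and B. Presnell (1999): "Density estimation under constraints," *Journal of Computational and Graphical Statistics*, 8, 259–277.

Hall, P. and Q. Wang (2004): "Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic," *Annals of Probability*, 32, 1419–1437.

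Muhsal, B. and N. Neumeyer (2010): "A note on residual-based empirical likelihood kernel density estimation," *Electronic Journal of Statistics*, 4, 1386–1401.

Newey, W. K. and R. J. Smith (2004): "Higher order properties of GMM and generalized empirical likelihood estimators," *Econometrica*, 72, 219–255.

Oryshchenko, V. and R. J. Smith (2013): "Generalised empirical likelihood-based kernel density estimation," Discussion Paper 662, Department of Economics, University of Oxford.

——— (2019): "Improved density and distribution function estimation," *Electronic Journal of Statistics*, 13, 3943–3984. Numbering as in arXiv:1711.04793.

Parzen, E. (1962): "On estimation of a probability density function and mode," *Annals of Mathematical Statistics*, 33, 1065–1076.

Pinelis, I. (1994): "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, 22, 1679–1706.

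Rosenblatt, M. (1956): "Remarks on some nonparametric estimates of a density function," *Annals of Mathematical Statistics*, 27, 832–837.

Zhang, B. (1998): "A note on kernel density estimation with auxiliary information," *Communications in Statistics: Theory and Methods*, 27, 1–11.

---

# Supplement

## S1 Proof of Theorem 1

The proof first bounds the weights by $D(\hat\beta)\le D(\beta_0)$. Under 4(c)(i), a large observation affects this bound only logarithmically. The weights therefore have well-behaved moments of all orders, much as self-normalised sums do (Giné, Götze and Mason, 1997). This allows expectations to be taken in the expansions that follow.

### S1.1 Preliminaries

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\eta=\kappa/4$. Write $\varepsilon=\varepsilon_n$ and $\nu=\nu_n$. Both tend to zero and both are at least $cn^{-1/2}$. Also $3\eta<1/2$ and $\nu n^{3\eta}\to0$. Define

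$$z_i=g_i/\sqrt n,\quad t_i=|z_i|,\quad y_i=z_i1\{t_i\le1\},\quad a_i=\min(t_i,1),\quad b_i=b(X_i),$$
$$S=\sum y_i,\quad U=\sum y_iy_i^\top-\Omega,\quad N=\sum1\{t_i>1\},\quad \bar b=n^{-1}\sum b_i,\quad \hat b^2=n^{-1}\sum b_i^2.$$

Since $\varepsilon=n\mathrm E\min(t_1^2,t_1^3)$ and $\mathrm Eg_1=0$,

$$|\mathrm ES|+|\mathrm EU|+n\mathrm E[a_1^3(1+t_1)]\le C\varepsilon,\qquad n\mathrm E[a_1^2(1+t_1)]+\mathrm E\hat b^2\le C.\tag{S1}$$

Call a sequence of non-negative variables $M$ *tame* if, for every $k$, $\mathrm E[M^k\mid X_i]\le C_k(1+t_i)$ for all $i$. Sums and products of tame variables are tame, and each of their moments is bounded in $n$. The letter $M$ denotes a tame variable that may change from line to line.

**Lemma 1.** *Let $\varphi_i=\varphi_n(X_i)$ and let $M$ be tame.*

*(a) Suppose $\varphi_1$ takes values in a Hilbert space, with $\|\varphi_1\|\le C(1+\log^+t_1)$, $n\mathrm E\|\varphi_1\|^2\le C$ and $n\|\mathrm E\varphi_1\|\le C$. Then $\|\sum\varphi_i\|$ is tame.*

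*(b) If $\varphi_1\ge0$, then $\mathrm E[M\sum\varphi_i]\le Cn\mathrm E[\varphi_1(1+t_1)]$.*

*(c) If $\varphi_1$ is real and vanishes when $t_1>1$, then $\mathrm E[M(\sum(\varphi_i-\mathrm E\varphi_1))^2]\le Cn\mathrm E\varphi_1^2$.*

*(d) If $0\le V\le n^k$ for a fixed $k$, then $\mathrm E[MV]\le n^\eta\mathrm EV+O(n^{-2})$.*

*Proof.* (a) For independent centred $\xi_j$ in a Hilbert space and $k\ge2$, Rosenthal's inequality (Pinelis, 1994, Theorem 4.1) states that
$$\mathrm E\Big\|\sum\xi_j\Big\|^k\le C_k\Big[\Big(\sum\mathrm E\|\xi_j\|^2\Big)^{k/2}+\sum\mathrm E\|\xi_j\|^k\Big].$$
Here $\|\varphi_1\|^k\le C_k(\|\varphi_1\|^2+t_1^2)$, so the sum over $j\ne i$ has bounded moments. The remaining term satisfies $\|\varphi_i\|^k\le C_k(1+t_i)$.

(b) Condition the $i$-th term on $X_i$.

(c) Apply (b) to the diagonal of the square. The off-diagonal sum has second moment at most $2(n\mathrm E\varphi_1^2)^2$, so Cauchy–Schwarz applies to it.

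(d) By Markov's inequality, $n^k\mathrm E[M;M>n^\eta]=O(n^{-2})$. ∎

In particular, $|S|$, $|U|$ and $\sum a_i^2$ are tame. By (c),

$$\mathrm E[M|U|^2]\le Cn\mathrm E\min(t_1^2,t_1^4)\le C\varepsilon.\tag{S2}$$

### S1.2 Existence and size of the GEL solution

Let $\bar g(\beta)=n^{-1}\sum g_i(\beta)$.

**Lemma 2.** *There are $r,c>0$ and events $\mathscr A$, $\mathscr I$ with $\Pr(\mathscr A^c)\le Ce^{-cn}$ and $\Pr(\mathscr I^c)=O(n^{-1})$ such that the following hold.*

*(a) On $\mathscr A$, for each unit vector $u$ and each $|\beta-\beta_0|\le r$, at least $cn$ indices satisfy both $|u^\top g_i(\beta)|\ge c$ and $b_i\le1/c$.*

*(b) On $\mathscr I$, $\bar b\le\mathrm Eb_1+1$. Moreover, $|\bar g(\beta)-\bar g(\beta_0)|\ge c|\beta-\beta_0|$ for $|\beta-\beta_0|\le r$, and $|\bar g(\beta)|\ge c$ for all other $\beta$.*

*Proof.* (a) For each unit $u_0$ there is $c_0>0$ with $\Pr(|u_0^\top g_1|\ge2c_0,\ b_1\le1/c_0)>0$. On this event $|u^\top g_1(\beta)|\ge c_0$ whenever $\beta\in\mathscr N$ and $|u-u_0|+|\beta-\beta_0|\le c_0^2$. Cover the sphere by finitely many such neighbourhoods and apply Hoeffding's inequality to each count.

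(b) For $|\beta-\beta_0|\le r$,
$$|\bar g(\beta)-\bar g(\beta_0)-G(\beta-\beta_0)|\le\Big(\Big|n^{-1}\sum G_i-G\Big|+\bar br\Big)|\beta-\beta_0|.$$
Take $r$ small, and use Chebyshev's inequality and the rank of $G$.

By dominated convergence, each $\beta_1$ with $|\beta_1-\beta_0|\ge r$ has a neighbourhood over which $\mathrm E\sup_\beta|g_1(\beta)-g_1(\beta_1)|\le|\mathrm Eg_1(\beta_1)|/4$. Take a finite cover. Then apply Chebyshev's inequality to the sample means of these suprema and of the $g_i(\beta_1)$. ∎

Let $L(t)=1+\log t$ under 4(c)(i). If only 4(c)(ii) holds, let $L(t)=t$. Define

$$T=1+|S|+\sum L(t_i)1\{t_i>1\},\qquad \mathscr E=\mathscr A\cap\mathscr I\cap\{T\le n^{\eta/4},\ \hat b\le n^{1/2-\eta}\}.$$

In case (ii), intersect $\mathscr E$ also with $\{N=0\}$.

In case (i), $T$ is tame. In case (ii), $\Pr(N\ge1)=O(n^{-1})$, and the last sum in $T$ has fourth moment $O(n^{-1})$ by Rosenthal's inequality. In both cases, therefore,

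$$T\le M+T',\qquad \mathrm ET'^4=O(n^{-1}),\qquad T'=0\text{ on }\mathscr E,\qquad\Pr(\mathscr E^c)=O(n^{-1+2\eta}).\tag{S3}$$

Put $w(v)=-\rho'(v)$, $v_i=\hat\lambda^\top g_i(\hat\beta)$, $w_i=w(v_i)$ and $\bar w=n^{-1}\sum w_i$. Let $\theta$ be the vector with entries $\theta_i=n\hat\pi_i-1$. On $\mathscr E$ let $\ell=\sqrt n\hat\lambda$ and $\tau=\sqrt n(\hat\beta-\beta_0)$. Off $\mathscr E$ set $\ell=0$ and $\tau=0$. Finally, define

$$\bar\lambda_n=n^{-1/2}\mathrm E\ell.$$

**Lemma 3.** *(a) On $\mathscr E$ a GEL solution exists, the replacement in section 3.1 is not triggered, and every solution satisfies*
$$|\ell|\le CT,\qquad|\tau|\le CT^2\hat b,\qquad\sum(w_i-1)^2\le CT^4,\qquad\bar w\ge2/3.$$
*(b) For every tame $M$, $\mathrm E[M(1+|\theta|)^2;\mathscr E^c]=O(n^{-1+3\eta})$.*

*Proof.* Write $\rho_0=\rho-\rho(0)$. Choose $\delta\le1$ so that $\rho$ is three times continuously differentiable on $[-\delta,\delta]$, with $-2\le\rho''\le-1/2$ there. By concavity,

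$$\rho_0(v)\le-v-c\min(v^2,|v|)\ \text{ on }\mathscr V,\qquad\rho_0(v)\ge-v-v^2\ \text{ for }|v|\le\delta.\tag{S4}$$

Moreover,
$$\rho_0(v)+vw(v)=\sup_s[\rho_0(s)+sw(v)]\ge\sup_{|s|\le\delta}[s(w(v)-1)-s^2],$$
and $|w(v)-1|\ge\min(|v|,\delta)/2$. Hence

$$\rho_0(v)+vw(v)\ge c\min\big((w(v)-1)^2,|w(v)-1|\big)\ge c'\min(v^2,1).\tag{S5}$$

*Step 1: the criterion at $\beta_0$.* Let $\lambda=l/\sqrt n\in\Lambda_n(\beta_0)$. A term of $F_{\beta_0}(\lambda)$ with $t_i>1$ is at most $C(1+|l|)L(t_i)$. Apply (S4) to the other terms, which include the indices in Lemma 2(a). On $\mathscr A$ this gives
$$F_{\beta_0}(\lambda)\le C(1+|l|)T-c\min(|l|^2,\sqrt n|l|).$$
Thus $D(\beta_0)\le CT^2$ on $\mathscr A\cap\{T\le c_1\sqrt n\}$, if $c_1$ is small.

*Step 2: the weights.* This step uses the duality between GEL and minimum discrepancy estimation (NS, section 2). On the event of Step 1, any solution satisfies $\sum w_ig_i(\hat\beta)=0$, and so $\sum w_iv_i=0$. Therefore

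$$\sum[\rho_0(v_i)+v_iw_i]=D(\hat\beta)\le D(\beta_0)\le CT^2.\tag{S6}$$

By (S5), $\sum(w_i-1)^2\le CT^4$ and $\sum|w_i-1|\le C\sqrt nT$. If $c_1$ is small, the last bound is at most $n/3$. Then $\bar w\ge2/3$, $\sum|\hat\pi_i|\le2$ and $|\theta|\le CT^2$.

If there is no solution, $\theta=0$. In every sample $|\theta|\le3n$, which is at most $CT^2$ when $T>c_1\sqrt n$. Hence $|\theta|\le C\min(T^2,n)$ on all of $\mathscr A$. Part (b) follows from (S3), Lemma 1(d) and the bound on $\Pr(\mathscr A^c)$.

*Step 3: the outer problem.* As in Lemma A3 of NS, evaluate $F_\beta$ at a small multiple of $\bar g(\beta)$. If $\bar g(\beta)\neq0$, take $\lambda=-\delta\bar g(\beta)/(\sqrt n\,\hat b|\bar g(\beta)|)$. Then $\sum(\lambda^\top g_i(\beta))^2\le\delta^2$, so (S4) gives
$$\sqrt n|\bar g(\beta)|\le C\hat b(1+D(\beta))\quad\text{for all }\beta.$$
On $\mathscr E$, every $\beta$ with $D(\beta)\le D(\beta_0)$ therefore has $|\bar g(\beta)|\le CT^2\hat b/\sqrt n=O(n^{-\eta/2})$. By Lemma 2(b), it lies within $r$ of $\beta_0$ and satisfies $\sqrt n|\beta-\beta_0|\le CT^2\hat b$. On that closed ball $D$ is a supremum of lower semicontinuous functions, so it attains its minimum.

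*Step 4: the inner problem.* On $\mathscr E$, (S4) and Lemma 2(a) give
$$F_{\hat\beta}(\lambda)\le n|\lambda||\bar g(\hat\beta)|-cn\min(|\lambda|^2,|\lambda|),$$
which tends to $-\infty$ as $|\lambda|\to\infty$. The upper semicontinuous extension of $F_{\hat\beta}$ thus has a maximiser $\lambda^*$ in the closure of $\Lambda_n(\hat\beta)$. If $\lambda^*$ were on the boundary, Assumption 4(a) would give $dF_{\hat\beta}(s\lambda^*)/ds\to-\infty$ as $s\uparrow1$, contradicting maximality. So a solution exists.

Finally, (S5), (S6) and Lemma 2(a) give $n\min(|\hat\lambda|^2,1)\le CT^2$. As $T^2=o(n)$, it follows that $|\ell|\le CT$. ∎

### S1.3 GEL expansions

#### S1.3.1 Implied probabilities

**Lemma 4.** *On $\mathscr E$, $w_i=1+\ell^\top y_i+r_i$ and $\theta_i=\ell^\top y_i+r_i^*$, where*
$$|r_i|+|r_i^*|\le M(a_i^2+\hat bb_i/n)$$
*and $M$ does not depend on $i$. In particular, $\sum(|r_i|+|r_i^*|)\le M\hat b$.*

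*Proof.* Write $v_i=\ell^\top z_i+u_i$. Then $|u_i|\le|\ell||\tau|b_i/n\le M\hat bb_i/n$.

Lemma 3 gives $|r_i|\le M$. This suffices if $t_i>1$, since then $a_i=1$. It also suffices if $t_i\le1$ and $|v_i|>\delta$, since then $(\ell^\top y_i)^2+|u_i|\ge\delta^2/4$. In the remaining case, $|r_i|\le|u_i|+Cv_i^2$ and $v_i^2\le2(\ell^\top y_i)^2+2|u_i|$.

Summing, and using $\bar b\le C$, gives $n|\bar w-1|\le M\hat b$. The bound for

$$r_i^*=r_i-(\bar w-1)w_i/\bar w\tag{S7}$$

follows because $|w_i|\le M$ and $b_i\ge1$. ∎

#### S1.3.2 Lagrange multipliers

Define $e$ on the whole sample space by

$$\ell=-PS+PUPS+e.$$

Note that $|e|\le M$. Call $W=\sum\varphi_n(X_i)$ a *standard sum* if its summands are centred and bounded by $C$, and $\mathrm E|W|^2\le C$. Then $|W|$ is tame.

**Lemma 5.** *(a) On $\mathscr E$,*
$$|e|\le M\Big(\sum a_i^3+|U|^2+n^{-1/2}\hat b^21\{N=0\}\Big).$$
*Consequently $\mathrm E[M|e|]=O(\varepsilon)$ for every tame $M$.*

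*(b) $\mathrm E\ell=O(\varepsilon)$ and $\mathrm E\ell\ell^\top=P+O(\varepsilon)$. For every standard sum $W$, $\mathrm E[(\ell+PS)W^\top]=O(\varepsilon)$.*

*Proof.* (a) If $N\ge1$, then $\sum a_i^3\ge1$ and the bound follows from $|e|\le M$. Let $N=0$ and $R_0=\sum a_i^3+n^{-1/2}\hat b^2$. For any fixed $c_2>0$, the bound follows in the same way if $R_0>c_2T^{-3}$.

Suppose then that $R_0\le c_2T^{-3}$. Since $b_i\le\sqrt n\hat b$,

$$\max_i(|\ell^\top y_i|+|u_i|)\le CTR_0^{1/3}+CT^3R_0,\tag{S8}$$

which is less than $\delta$ if $c_2$ is small. The Hessian of $F_{\hat\beta}$ at $\hat\lambda$ is then negative definite, by Lemma 2(a). By the implicit function theorem, $D$ is differentiable at the interior point $\hat\beta$. The first order conditions are therefore

$$\sum w_iy_i+J_2\tau=0,\qquad J_1^\top\ell=0,$$

where
$$J_1=n^{-1}\sum w_iG_i(\hat\beta),\qquad J_2=n^{-1}\sum w_i\int_0^1G_i(\beta_0+s(\hat\beta-\beta_0))ds.$$
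Put $R_1=\sum r_iy_i+(J_2-G)\tau$ and $R_2=(J_1-G)^\top\ell$. The conditions become $\Omega\ell+G\tau=-(S+U\ell+R_1)$ and $G^\top\ell=-R_2$. Solving them gives

$$\ell=-P(S+U\ell+R_1)-Q^\top R_2,\qquad\tau=-Q(S+U\ell+R_1)+\Sigma R_2.\tag{S9}$$

Let $\hat G=n^{-1/2}\sum(G_i-G)$. The part of $\hat G$ with $b_i\le\sqrt n$ has tame norm. The rest is at most $C\hat b(\sum1\{b_i>\sqrt n\})^{1/2}$, and this count is tame. Hence $|\hat G|\le M\hat b$. For $k=1,2$,
$$\sqrt n|J_k-G|\le|\hat G|+\hat b\Big(\sum(w_i-1)^2\Big)^{1/2}+C\bar b|\tau|\le M\hat b .$$
Also $\sum|r_i|a_i\le MR_0$, because $\sum b_ia_i\le\sqrt n\hat b(\sum a_i^2)^{1/2}$. Thus $|R_1|+|R_2|\le MR_0$, and (S9) yields

$$|\ell+PS|+|\tau+QS|\le M(|U|+R_0),\qquad e=-PU(\ell+PS)-PR_1-Q^\top R_2.\tag{S10}$$

This proves the bound on $e$. The bound on $\mathrm E[M|e|]$ follows from Lemma 1(b), (S1), (S2) and Lemma 3(b), on using $\hat b^21\{N=0\}\le n^{-1}\sum b_i^21\{t_i\le1\}$.

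(b) By (S1), centring $U$ and $S$ changes each expectation below by $O(\varepsilon)$. The mean of a product of two or three centred sums is $n$ times the mean of the product of their summands. Hence $\mathrm E[UPS]$ and $\mathrm E[UPSW^\top]$ are $O(n\mathrm E|y_1|^3+\varepsilon)=O(\varepsilon)$. With (a), this gives the first and third claims.

For the second claim, take $W=S-\mathrm ES$. Then use $\mathrm ESS^\top=\Omega+O(\varepsilon)$, $P\Omega P=P$ and $|\ell+PS|^2\le M(|U|^2+|e|)$. ∎

In particular, $\bar\lambda_n=O(n^{-1/2}\varepsilon)$. The limit in the next lemma agrees with the formal calculations of NS (Theorem 4.2) and OS.

**Lemma 6.** *If $\mathrm E|g_1|^3<\infty$, then $n\bar\lambda_n\to P\psi$. Moreover $\ell=-PS+o_p(1)$, $\tau=-QS+o_p(1)$ and, uniformly in $i$,*

$$nr_i=(1-k_\rho)(\ell^\top g_i)^2+\ell^\top G_i\tau+o_p(1)(|g_i|^2+b_i).\tag{S11}$$

*Proof.* Now $R_0=O_p(n^{-1/2})$. By (S2) and dominated convergence, $\sqrt n\mathrm E[M|U|^2]\to0$. So (S8)–(S10) apply with probability tending to one. They give $\max|v_i|=o_p(1)$ and the claims about $\ell$ and $\tau$.

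Equation (S11) follows from the three relations
$$w(v)=1+v+(1-k_\rho+o(1))v^2,\qquad v_i^2=(\ell^\top y_i)^2+o_p(1)|u_i|,\qquad nu_i=\ell^\top G_i\tau+o_p(1)b_i.$$

Let $\mathrm E_X$ denote expectation over an independent copy $(g_0,G_0)$ of $(g_1,G_1)$, with $\ell$ and $\tau$ held fixed. Let $\Gamma[\tau]=\sum_j\tau_j\mathrm E\,\partial G_1(\beta_0)/\partial\beta_j$. Since $\max b_i=o_p(\sqrt n)$, Lemma 4 gives $n^{-1/2}\sum|r_i|b_i=o_p(1)$. The law of large numbers, applied locally uniformly in $\beta$ to the second derivatives, now gives

$$\sqrt nR_1=(1-k_\rho)\mathrm E_X[g_0(\ell^\top g_0)^2]+\mathrm E_X[g_0\ell^\top G_0\tau+(\ell^\top g_0)G_0\tau]+\hat G\tau+\tfrac12\Gamma[\tau]\tau+o_p(1),$$
$$\sqrt nR_2=\hat G^\top\ell+\mathrm E_X[G_0^\top\ell\ell^\top g_0]+\Gamma[\tau]^\top\ell+o_p(1).$$

The pair $(S,\hat G)$ converges to a centred normal law with the covariances of $(g_1,G_1)$. In the limit, $\ell$ and $\tau$ have covariance matrices $P$ and $\Sigma$, and they are uncorrelated because $Q\Omega P=0$.

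The limit of $\sqrt nR_2$ therefore has mean $-\mathrm E[G_1^\top Pg_1]+\mathrm E[G_1^\top Pg_1]=0$. The limit of $\sqrt nR_1$ has mean
$$(1-k_\rho)\mathrm E[g_1g_1^\top Pg_1]-\mathrm E[G_1Qg_1]+\tfrac12\Gamma_\Sigma=\mathrm E[g_1g_1^\top Pg_1]-\psi.$$

Next, $\sqrt ne$ is uniformly integrable. Its mean absolute value over $\mathscr E^c$ tends to zero by Lemma 3(b), and so does $\sqrt n\mathrm E[M|U|^2]$. In the other two terms of Lemma 5(a), split the sums according to whether $b_i\le s$. After multiplication by $\sqrt n$, the part with $b_i\le s$ is at most $(s^3+s^2)M$. By Lemma 1(b), the remaining part has mean at most $C\mathrm E[|g_1|^3+b_1^2;b_1>s]$, which is small for large $s$.

By (S10), it follows that $\sqrt n\mathrm Ee\to P\psi-P\mathrm E[g_1g_1^\top Pg_1]$. Finally, $\sqrt n\mathrm ES\to0$ and

$$\mathrm E[UPS]=n\mathrm E[y_1y_1^\top Py_1]+O(\varepsilon^2).\tag{S12}$$

This identity uses only two moments. Here it gives $\sqrt n\mathrm E[UPS]\to\mathrm E[g_1g_1^\top Pg_1]$. Adding the three terms of $\ell$ gives $\sqrt n\mathrm E\ell\to P\psi$. ∎

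### S1.4 GELKDE

Let $K_i=K_H(\cdot-X_i)$, $\zeta=\hat f-f_H$ and $\Delta=\tilde f_\rho-\hat f=n^{-1}\sum\theta_iK_i$. Define

$$m=\sqrt n\,\mathrm E[y_1K_1],\qquad Y=n^{-1/2}\sum(y_iK_i-\mathrm E[y_1K_1]),\qquad R=n^{-1}\sum r_i^*K_i,$$

with $R=0$ off $\mathscr E$. By Lemma 4,

$$\sqrt n\,\Delta1_{\mathscr E}=\ell^\top m+\ell^\top Y+\sqrt nR.\tag{S13}$$

Two cases are treated together. In the *integrated* case, $\langle u,v\rangle=\int u^\top v$. In the *pointwise* case, $x$ is regular and $\langle u,v\rangle=u(x)^\top v(x)$. The bracket of a vector function and a scalar function is taken componentwise, and $\|\cdot\|$ is the associated norm.

**Lemma 7.** *In both cases,*
$$\|m\|\le C,\quad\|Y\|+\|\zeta\|\le M\nu,\quad\|\Delta\|\le M\nu|\theta|,\quad\sqrt n\|R\|\le M\nu\hat b,$$
*and $\langle m,Pm\rangle=\langle m_H,Pm_H\rangle+O(\varepsilon)$. In the pointwise case, $Y(x)/\nu$ and $\zeta(x)/\nu$ are standard sums, and $n|R(x)|\le M\hat b$.*

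*Proof.* In the integrated case, $\|K_i\|=C\sqrt n\nu$. The four bounds follow in turn from Young's inequality, Lemma 1(a), Cauchy–Schwarz and Lemma 4. The claim about $m_H$ follows from
$$\|m_H-m\|_2^2\le C\varepsilon,\qquad\|m_H-m\|_1\le C\varepsilon/\sqrt n,\qquad\|m\|_\infty\le C\sqrt n.$$

In the pointwise case, write $K_i$ for $K_i(x)$, so that $|K_i|\le Cn\nu^2$. By regularity, for each $i$ either $b_i\le C$ or $|K_i|\le C$. Hence

$$\mathrm E[b_1^2|K_1|]\le C,\qquad\mathrm E[b_1^2K_1^2]\le Cn\nu^2,\qquad\mathrm E[|g_1|^2|K_1|;t_1>1]\le C\varepsilon.\tag{S14}$$

These facts show that $Y/\nu$ and $\zeta/\nu$ are standard sums, that $|m|\le C$, and that $|m-m_H|\le C\varepsilon/\sqrt n$.

By Lemma 1(a), $n^{-1}\sum|K_i|$ is tame. So $n^{-2}\sum K_i^2\le M\nu^2$, which bounds $\Delta$. On $\mathscr E$, the same dichotomy gives
$$\sum a_i^2|K_i|+n^{-1}\sum b_i|K_i|\le C\Big(n^{-1}\sum|K_i|+\sum a_i^2+\bar b\Big)\le M.$$
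Lemma 4 now gives $n|R|\le M\hat b$. ∎

#### S1.4.1 Expectation

Let $x$ be regular. Lemmas 3(b) and 7 give $\mathrm E[|\Delta|;\mathscr E^c]=O(\nu n^{-1+3\eta})=o(n^{-1})$. By Lemma 5(b) and (S14),
$$n^{-1/2}\mathrm E[\ell^\top Y]=-n^{-1/2}\mathrm E[S^\top PY]+O(n^{-1/2}\varepsilon\nu)=-n^{-1}\mathrm E[g_1^\top Pg_1K_1]+O(n^{-1/2}\varepsilon\nu).$$
Substituting in (S13),

$$\mathrm E\Delta=\bar\lambda_n^\top m_H-n^{-1}\mathrm E[g_1^\top Pg_1K_1]+\mathrm ER+O(n^{-1/2}\varepsilon\nu)+o(n^{-1}).\tag{S15}$$

Since $\mathrm ER=O(n^{-1})$, this proves (9).

Now assume three moments. Summing (S11) and using $PG=0$ gives
$$n(\bar w-1)=\ell^\top S+\sum r_i=-k_\rho S^\top PS+o_p(1).$$
If $|\varphi|\le b^2$, then $n^{-1}\sum\varphi(X_i)K_i-\mathrm E[\varphi(X_1)K_1]=o_p(1)$. Indeed, the terms with $X_i$ near $x$ contribute variance $O(\nu^2)$, and the others are dominated by $Cb_i^2$. By (S7) and (S11), therefore,
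$$nR=(1-k_\rho)S^\top P\,\mathrm E[g_1g_1^\top K_1]PS+S^\top P\,\mathrm E[G_1K_1]QS+k_\rho S^\top PS\,f_H+o_p(1).$$
Both $nR$ and the quadratic forms are bounded in $L^{3/2}$, so expectations may be taken. As $Q\Omega P=0$ and $\operatorname{tr}(P\Omega)=q-p$,
$$n\mathrm ER=(1-k_\rho)\mathrm E[g_1^\top Pg_1K_1]+k_\rho(q-p)f_H+o(1).$$
Together with (S15) and Lemma 6, this proves part (d).

#### S1.4.2 Variance

In either case, the difference between the variances of $\tilde f_\rho$ and $\hat f$ is

$$\mathrm E\|\Delta\|^2-\|\mathrm E\Delta\|^2+2\mathrm E\langle\Delta,\zeta\rangle.\tag{S16}$$

By Lemmas 3(b) and 7,
$$\mathrm E\big[\sqrt n\|\Delta\|+n\|\Delta\|^2+n\|\Delta\|\|\zeta\|;\mathscr E^c\big]=O(\nu^2n^{3\eta})=O(\nu).$$
On $\mathscr E$, $\|\sqrt n\Delta-\ell^\top m\|\le M\nu\hat b$. Also $\mathrm E[M\hat b]\le C$, and $\nu^2\mathrm E[M\hat b^2;\mathscr E]=O(\nu^2n^\eta)=O(\nu)$ by Lemma 1(d). Lemma 5(b) now gives

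$$n\mathrm E\|\Delta\|^2=\langle m,Pm\rangle+O(\varepsilon+\nu),\qquad n\|\mathrm E\Delta\|^2=O(\varepsilon^2+\nu^2).\tag{S17}$$

It remains to evaluate $n\mathrm E\langle\Delta,\zeta\rangle=I_1+I_2+I_3+O(\nu)$, where
$$I_1=\sqrt n\,\mathrm E[\ell^\top\langle m,\zeta\rangle],\qquad I_2=\sqrt n\,\mathrm E[\ell^\top\langle Y,\zeta\rangle],\qquad I_3=n\mathrm E\langle R,\zeta\rangle.$$
A direct covariance calculation shows that, in both cases,

$$\sqrt n\,\mathrm E[S^\top P\langle m,\zeta\rangle]=\langle m,Pm\rangle-\sqrt n\,\mathrm Ey_1^\top P\langle m,f_H\rangle=\langle m,Pm\rangle+O(\varepsilon).\tag{S18}$$

*Integrated case, $I_1$.* The vector $W=\sqrt n\langle m,\zeta\rangle$ is a standard sum. Its summands are bounded because $\|m\|_\infty\le C\sqrt n$. Its variance is bounded because $\mathrm E|\langle m,K_1\rangle|^2\le\|f\|_\infty\|K\|_1^2\|m\|_2^2$. By Lemma 5(b) and (S18), $I_1=-\langle m,Pm\rangle+O(\varepsilon)$.

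*Integrated case, $I_2$.* Cauchy–Schwarz and Young's inequality give

$$|\langle K_1,K_2\rangle|\le Cn\nu^2,\qquad\mathrm E[\langle K_1,K_2\rangle^2\mid X_1]\le Cn\nu^2.\tag{S19}$$

Write
$$\sqrt n\langle Y,\zeta\rangle=n^{-1}\sum_{i,j}\langle y_iK_i-n^{-1/2}m,\ K_j-f_H\rangle.$$
The terms with $i\ne j$ are centred in each argument. Their total therefore has second moment at most $C\mathrm E[|y_1|^2\langle K_1,K_2\rangle^2]\le C\nu^2$. The diagonal terms total
$$n^{-1}\|K_H\|_2^2S-n^{-1}\sum y_i\langle K_i,f_H\rangle-n^{-1}W,$$
whose norm is at most $M\nu$. Since $|\ell|$ is tame, $I_2=O(\nu)$.

*Integrated case, $I_3$.* Put $\xi_i=\langle K_i,\zeta\rangle$. Given $X_i$, this is a term of size $O(\nu^2)$ plus a sum of independent centred terms. By (S19), those terms are bounded by $C\nu^2$ and have total variance at most $C\nu^2$. Hence $\mathrm E[\xi_i^4\mid X_i]\le C\nu^4$. By Lemma 4,
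$$|I_3|\le\sum\mathrm E[Ma_i^2|\xi_i|]+\mathrm E\Big[M\hat b\,n^{-1}\sum b_i|\xi_i|;\mathscr E\Big].$$
Conditioning on $X_i$ bounds the first term by $C\nu n\mathrm E[a_1^2(1+t_1)]\le C\nu$. For the second term, on $\mathscr E$,
$$n^{-1}\sum b_i|\xi_i|\le\bar b^{3/4}\Big(n^{-1}\sum b_i\xi_i^4\Big)^{1/4}\le C\Big(n^{-1}\sum b_i\xi_i^4\Big)^{1/4}.$$
The right side has $L^4$ norm $O(\nu)$. Hölder's inequality with exponents $4,2,4$ gives $I_3=O(\nu)$.

Substituting in (S16) and using Lemma 7 proves (7).

*Pointwise case.* Lemma 7 gives $I_3=O(\nu)$. Lemma 5(b) with $W=\zeta/\nu$, together with (S18), gives
$$I_1=-\langle m,Pm\rangle+O(\sqrt n\nu\varepsilon).$$

For $I_2$, put $W_1=Y/\nu$ and $W_2=\zeta/\nu$, so that $I_2=\sqrt n\nu^2\mathrm E[\ell^\top W_1W_2]$. At a cost of $O(\varepsilon)$ in this expectation, replace $\ell$ by $-PS+PUPS$ and centre $S$ and $U$. Let $\varphi=(K_1-f_H)/(n\nu)$ be the first summand of $W_2$. By (S14),

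$$n\mathrm E[(|y_1|+\mathrm E|y_1|)|\varphi|]\le C/(\sqrt n\nu).\tag{S20}$$

The mean of a product of three centred sums consists of its diagonal. For four sums it consists of the diagonal and three pairings. Both diagonals are $O(1/(\sqrt n\nu))$ by (S20). So are the two pairings in which $W_2$ is paired with $S$ or with $U$. In the remaining pairing $U$ is paired with $S$, which contributes $O(\varepsilon)$.

Hence $\mathrm E[\ell^\top W_1W_2]=O(\varepsilon/\nu)$ and $I_2=O(\sqrt n\nu\varepsilon)$. Since $\varepsilon+\nu=O(\sqrt n\nu\varepsilon)$, this proves (10).

#### S1.4.3 Mean integrated squared error

The difference in MISE equals the difference in IVar plus
$$\|\mathrm E\Delta\|_2^2+2\int(f_H-f)\,\mathrm E\Delta.$$
The first term is covered by (S17).

For the second, let $\varphi$ be non-random with $|\varphi|\le1$. Then $\sqrt n\int\varphi Y$ is a standard sum, and $n|\int\varphi R|\le M\hat b$ by Lemma 4. Also $|\int\varphi\Delta|\le Cn^{-1/2}|\theta|$, whose mean over $\mathscr E^c$ is $O(n^{-1})$. By (S13) and the bound on $\|m-m_H\|_1$,
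$$\int\varphi\,\mathrm E\Delta=\bar\lambda_n^\top\int\varphi m_H+O(n^{-1}),$$
uniformly in $\varphi$. Writing $f_H-f=\omega_n\varphi$ proves (8) and completes the proof of Theorem 1. ∎

## S2 Proof of Theorem 2

### S2.1 The mean of the multiplier

Here $P=1$ and $b=1+|g|$. Let $\gamma_n=n^{1-\alpha/2}$. Since $\Pr(|g_1|>s)\le Cs^{-\alpha}$, for all $s>0$,

$$n\mathrm E[t_1^3;t_1\le s]\le C\gamma_ns^{3-\alpha},\qquad n\mathrm E[t_1^2;t_1>s]\le C\gamma_ns^{2-\alpha}.\tag{S21}$$

In particular, $\varepsilon=O(\gamma_n)$. On each set $\{|t|>s\}$, the measures $\Pi_n=\gamma_n^{-1}n\Pr(z_1\in\cdot)$ converge weakly to the measure $\Pi$ with density $\alpha c_\pm|t|^{-\alpha-1}$ on $\pm t>0$. By (S12),

$$\mathrm E\ell=n\mathrm E[z_1;t_1>1]+n\mathrm E[z_1^3;t_1\le1]+\mathrm Ee+o(\gamma_n).\tag{S22}$$

Fix $s\in(0,1)$ and let $N_s=\sum1\{t_i>s\}$, which is tame. Then
$$\mathrm Ee=\mathrm E[e;N_s=0]+\mathrm E[eN_s]-\mathrm E[e(N_s-1);N_s\ge2].$$

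*Third term.* By Hölder's inequality it is $O(\Pr(N_s\ge2)^{3/4})=O(\gamma_n^{3/2})$.

*First term.* On $\{N_s=0\}$, the sums in Lemma 5(a) involve only terms with $t_i\le s$. Lemma 1(b) and (c), Lemma 3(b) and (S21) therefore give
$$|\mathrm E[e;N_s=0]|\le C\gamma_ns^{3-\alpha}+o(\gamma_n),$$
with $C$ independent of $s$. This uses $n^{-1/2}=o(\gamma_n)$.

*Second term.* On $\mathscr E$ every maximiser $\hat\lambda$ is close to zero, where the criterion is strictly concave by Lemma 2(a). So $\hat\lambda$ is unique, and $e$ is a symmetric function of $g_1,\dots,g_n$. Hence
$$\mathrm E[eN_s]=\gamma_n\int_{|t|>s}\chi_n\,d\Pi_n,\qquad\chi_n(t)=\mathrm E[e\mid z_1=t].$$

Condition on $z_1=t_{(n)}$, where $t_{(n)}\to t$ and $|t|\notin\{0,1\}$. One observation of size $O(\sqrt n)$ does not affect the conditions defining $\mathscr E$ in the limit, so $\mathscr E$ still has probability tending to one. Furthermore, $\ell=O_p(1)$, $\max_{i\ge2}t_i=o_p(1)$, $\sum_{i\ge2}z_i^2\to1$ in probability, and $Z_n=\sum_{i\ge2}z_i$ converges in law to $Z$. The first order condition $\sum w(\ell z_i)z_i=0$ becomes
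$$Z_n+\ell+t_{(n)}w(\ell t_{(n)})=o_p(1).$$

By Assumption 4(a), $v\mapsto v+t^2w(v)$ is a continuous increasing bijection from $\mathscr V$ to $\mathbb R$. Its inverse is jointly continuous in its argument and in $t\neq0$. Thus, jointly in law,
$$\ell\to v_t/t=-Z-tw(v_t),\qquad S\to Z+t1\{|t|<1\},\qquad U\to t^21\{|t|<1\}.$$

The variable $e=\ell+S-US$ is bounded by a polynomial in $T$ and $|U|$. By the proof of Lemma 1(a), its conditional second moment is at most $C(1+|z_1|)$ at every value of $z_1$. Consequently
$$\chi_n(t_{(n)})\to\chi(t)=-t\,\mathrm Ew(v_t)+(t-t^3)1\{|t|<1\}.$$
Also $|\chi_n(t)|\le C(1+|t|)$, and $\int_{|t|>s}t^2d\Pi_n$ is bounded by (S21). The extended continuous mapping theorem and uniform integrability give $\int_{|t|>s}\chi_nd\Pi_n\to\int_{|t|>s}\chi\,d\Pi$.

Insert these three results in (S22). Since $\mathrm Ew(v_t)$ is even in $t$, both the upper and the lower limit of $\gamma_n^{-1}\mathrm E\ell$ lie within $Cs^{3-\alpha}$ of
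$$\int_{|t|>s}t\big(1-\mathrm Ew(v_t)\big)\Pi(dt)=\alpha(c_+-c_-)\int_s^\infty\big(1-\mathrm Ew(v_t)\big)t^{-\alpha}dt .$$
Letting $s\downarrow0$ proves (a).

### S2.2 The sign of the constant

It suffices to show that $\mathrm Ew(v_t)<1$ for every $t>0$. Put $y=-tZ$.

For EL, $w=1/(1-v_t)$ and $v_t+t^2w=y$. Hence
$$yw=w-1+t^2w^2,\qquad \frac{dw}{dy}=\frac{w^2}{1+t^2w^2}\le t^{-2}.$$
Gaussian integration by parts gives $\mathrm E[yw]=t^2\mathrm E[dw/dy]$. Therefore
$$1-\mathrm Ew=t^4\,\mathrm E\frac{w^4}{1+t^2w^2}>0.$$

For any other carrier in (b), $w(v)\le1/(1-v)$ for $v<1$. At each $y$, its solution $v_t$ is therefore at least the EL solution. Its weight $w(v_t)=(y-v_t)/t^2$ is then at most the EL weight. Finally, $1+v\le e^v\le1/(1-v)$ for $v<1$, which covers CUE and ET. This proves (b).

### S2.3 Bias and MISE

Equation (13) follows from (9) and part (a), since $n^{-1}+n^{-1/2}\varepsilon\nu=o(n^{-(\alpha-1)/2})$. Since $m_H\to gf$ in $L^1$, (4) gives
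$$\int m_H(f_H-f)=h^2\big(\tfrac12\mu_2(K)J+o(1)\big).$$
Substituting this and part (a) in (8) gives (14). ∎

## S3 Example 1

Extended by zero, $f_1$ is smooth on $\mathbb R$ with bounded derivatives. Let $\mu=1/(\alpha-1)$ and $\sigma^2$ be its mean and variance. The tail condition of Theorem 2 holds with $c_+=\sigma^{-\alpha}/\Gamma(\alpha+1)$ and $c_-=0$.

For $j=0,1$, the substitution $u=1/x$ gives
$$\Gamma(\alpha)^2\!\int x^jf_1^2=\int_0^\infty u^{2\alpha-j}e^{-2u}du,\qquad\Gamma(\alpha)^2\!\int x^jf_1'^2=\int_0^\infty u^{2\alpha+2-j}(u-\alpha-1)^2e^{-2u}du.$$
Evaluating these gamma integrals,
$$\int xf_1^2=\frac{\|f_1\|_2^2}{\alpha},\qquad\int xf_1'^2=\frac{\|f_1'\|_2^2}{\alpha+2}.$$

Integration by parts gives $\int(x-\mu)f_1f_1''=-\int(x-\mu)f_1'^2$. The standard normal density $\phi$ satisfies $\int\phi\phi''=-\frac12\|\phi\|_2^2$. Hence
$$\sigma J=\|\phi\|_2^{2(d-1)}\Big[\Big(\mu-\frac1{\alpha+2}\Big)\|f_1'\|_2^2+\frac{d-1}2\Big(\mu-\frac1\alpha\Big)\|f_1\|_2^2\Big].$$
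This is positive because $\mu>1/\alpha$. ∎
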